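# Second-order stability and the central limit theorem for mean shape without cut locus conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Central limit theorems for intrinsic and Ziezold mean shapes have relied on assumptions about the distribution near the cut locus or about the smoothness of the Fréchet function. We prove that Kendall's shape spaces need no such assumption: minimality alone forces a second-order expansion at every mean of every distribution. If the Fréchet function grows quadratically from its minimum, sample means are asymptotically normal and a bootstrap two-sample test is valid. This includes singular means and infinitely many landmarks. Full Procrustes means behave in the same way if there is no mass at maximal distance from the mean, and can have non-Gaussian limits otherwise. Finally we treat quotients of compact manifolds. There, all intrinsic means on the manifold part with quadratic growth are asymptotically normal if and only if the geodesics of the manifold part minimize up to their first conjugate point.

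## 1 Three Types of Means and Their Side Conditions

Let a compact Lie group $G$ act isometrically on a Riemannian manifold $M$, and let $d$ be the quotient distance on the shape space $\Sigma=M/G$. We assume that some isotropy group $I_p$ is trivial. The shapes with trivial isotropy form the manifold part $\Sigma^*$. For i.i.d. random shapes $X,X_1,X_2,\ldots$ and a loss $f$, population means $\mu$ and sample means $\mu_n$ minimize the Fréchet functions

$$F(\cdot)=\mathbb E f(\cdot,X),\qquad F_n(\cdot)=\frac1n\sum_{i=1}^nf(\cdot,X_i).$$

Sample means are always arbitrary measurable selections. Intrinsic means belong to $f=d^2/2$.

The main example is Kendall's space $\Sigma_m^k=S_m^k/SO(m)$ with $2\le m<k\le\infty$. Here $S_m^k$ is the unit sphere of the space $V$ of matrices with $m$ rows in $\mathcal H$, under $\langle x,y\rangle=\operatorname{tr}(xy^T)$. For $k<\infty$ we take $\mathcal H=\mathbb R^{k-1}$. For $k=\infty$ we take a separable Hilbert space, which covers parametrized curves and surfaces in $\mathbb R^m$. Put

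$$c(q,x)=\max_{g\in SO(m)}\langle q,gx\rangle ,\qquad q,x\in V.$$

If $g=I$ attains the maximum, $x$ is in *optimal position* to $q$. The Haar average of $g$ vanishes, so $0\le c(q,x)\le\|q\|\|x\|$. The three types of means distinguished by Huckemann (2011a) have losses $f=\varphi\circ c$ with

| intrinsic | Ziezold | full Procrustes |
|---|---|---|
| $\varphi(c)=\frac12\arccos^2c$ | $\varphi(c)=1-c$ | $\varphi(c)=\frac12(1-c^2)$ |

Each $\varphi$ extends smoothly to a neighborhood of $[0,1]$.

We call a mean $\mu$ *nondegenerate* if, for some $\kappa>0$,

$$F(\nu)-F(\mu)\ge\kappa\,d(\nu,\mu)^2\quad\text{for all }\nu\in\Sigma.\tag{1}$$

For a smooth function on a compact manifold this means a unique minimum with positive definite Hessian. It excludes the slow, "smeary" rates of Eltzner and Huckemann (2019). It involves no smoothness, since it holds whenever an arbitrarily small point mass is added at a mean.

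The loss is not smooth at the cut locus, and for this reason the available central limit theorems carry further conditions, listed in Table 1.

| result | further condition |
|---|---|
| Bhattacharya and Patrangenaru (2005) | twice differentiable loss on the support |
| Huckemann (2011b), Ziezold and Procrustes means | $\mu\in(\Sigma_m^k)^*$, data bounded away from the cut locus |
| Bhattacharya and Lin (2017) | density and fast decay of mass near the cut locus |
| Eltzner and Huckemann (2019) | an expansion of $F$ is assumed |
| Hotz, Le and Wood (2024); Pal (2026) | regularity of the cut locus and of the distribution near it |
| Nakabayashi (2026) | $F\in C^{1,\alpha}$, and $\nabla F$ differentiable at $\mu$ for the classical limit |

Table 1: Side conditions in central limit theorems for means.

For $k=\infty$, Ellingson, Patrangenaru and Ruymgaart (2013) treat the planar full Procrustes mean, which is an eigenvector. We know of no central limit theorem on $\Sigma_m^\infty$ for $m\ge3$.

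## 2 From Manifold Stability to Second-Order Stability

Intrinsic and Ziezold means on $\Sigma_m^k$ are *manifold stable*: they lie in $\Sigma^*$ if the data do so with positive probability. Huckemann (2011a) proved this for samples. Population versions are due to Huckemann (2012) and, for intrinsic means, to Do Tran Van et al. (2025). On a complete manifold, the cut locus of an intrinsic mean has probability zero (Le and Barden (2014); in general Lytchak and Huckemann (2025)). These results provide a chart and a score for a two-sample test, but no Hessian. The missing property is the following.

**Definition.** A type of mean enjoys *second-order stability* on a finite-dimensional $\Sigma$ if, for every random shape $X$ and each of its means $\mu\in\Sigma^*$, the function $f(\cdot,X)$ is a.s. smooth in a neighborhood of $\mu$ depending on $X$, its Hessian at $\mu$ is integrable, and

$$F(\exp_\mu v)=F(\mu)+\tfrac12H(v,v)+o(\|v\|^2),\qquad H=\mathbb E\operatorname{Hess}_\mu f(\cdot,X).$$

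This fails already on the circle. There, as for other cut loci of codimension one, the Hessian can acquire an extra term (Hotz, Le and Wood (2024)). The rescaled sample mean can even be tight without converging (Nakabayashi (2026), Example VII.3).

Section 3 proves second-order stability of intrinsic and Ziezold means on Kendall's spaces, in a form that extends to singular means and to $k=\infty$. Section 4 deduces the central limit theorem and the two-sample test from (1) alone. Section 5 finds the obstruction for full Procrustes means. Section 6 determines all compact shape spaces with second-order stable intrinsic means.

We build on the idea of Lytchak and Huckemann (2025) that a minimum of $F$ tolerates only a limited amount of concavity of the losses. We turn this into a moment bound, and show that the quantity it controls dominates the Taylor remainder at every scale, also across the cut locus.

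## 3 Second-Order Stability on Kendall's Shape Spaces

Fix a mean $[p]$ and represent the random shape by a measurable pre-shape $X$ in optimal position to $p$. Put

$$c_0=\langle p,X\rangle,\qquad a=-\varphi'(c_0).$$

For intrinsic and Ziezold means $1\le a\le\pi/2$. For full Procrustes means $a=c_0$, so $a=0$ exactly when $d([X],[p])=\pi/2$.

By optimality $\langle p,\Omega X\rangle=0$ for all skew matrices $\Omega$, so $pX^T$ is symmetric. Let $e_1,\ldots,e_m$ be an orthonormal eigenbasis with eigenvalues $\lambda_j$. Write $x_j=e_j^TX$, $v_j=e_j^Tv$ and $\omega_{ij}=e_i^T\Omega e_j$. Then

$$\langle p,\Omega^2X\rangle=-\sum_{i<j}(\lambda_i+\lambda_j)\omega_{ij}^2,$$

so optimality also gives $\lambda_i+\lambda_j\ge0$ for $i\ne j$. These sums are known to govern the sensitivity of the optimal rotation (Söderkvist (1993)). With the conventions $0/0=0\cdot\infty=0$, define for $v\in V$

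$$Q_X(v)=\sup_\Omega\big(2\langle v,\Omega X\rangle+\langle p,\Omega^2X\rangle\big)=\sum_{i<j}\frac{(\langle v_i,x_j\rangle-\langle v_j,x_i\rangle)^2}{\lambda_i+\lambda_j},$$

$$W_X(v)=\sum_{i\ne j}\frac{\|vx_j^T\|^2}{\lambda_i+\lambda_j},\qquad \tau_X=\sum_{i\ne j}\frac{\|x_j\|^2}{\lambda_i+\lambda_j}.$$

For $v\perp p$ let $q(v)=(p+v)/\sqrt{1+\|v\|^2}$ and

$$\Gamma_t(v)=t^{-2}\big(F(q(tv))-F(p)\big),$$

$$H(v,v)=\mathbb E\big(ac_0\|v\|^2+\varphi''(c_0)\langle v,X\rangle^2-aQ_X(v);\ a>0\big),$$

$$J(v)=\mathbb E\big(c(v,X)^2;\ a=0\big).$$

**Theorem 3.1.** *Let $2\le m<k\le\infty$, and let $[p]$ be an intrinsic, Ziezold or full Procrustes mean of an arbitrary random shape on $\Sigma_m^k$.*

*(i) With an absolute constant $C$, $\mathbb E(aW_X(v))\le Cm\|v\|^2$ for all $v\in V$.*

*(ii) Almost surely on $\{a>0\}$, $X$ is the only point of its orbit in optimal position to $p$, and $f(\cdot,X)$ is smooth near $p$.*

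*(iii) $H$ is a bounded quadratic form, and $\Gamma_t(v)\to\frac12H(v,v)-\frac12J(v)$ as $t\downarrow0$, uniformly on compact sets.*

*In particular, for $k<\infty$, intrinsic and Ziezold means are second-order stable.*

**Proof.** *Step 1: a bound at all scales.* Consider the nonnegative convex function

$$R_X(v)=c(p+v,X)-c_0-\langle v,X\rangle=\max_g\langle p+v,gX-X\rangle\le2\|v\|.$$

Every $g\in SO(m)$ is the square of some $h\in SO(m)$. The skew matrix $K=h-h^T$ satisfies

$$K^TK=2I-g-g^T=(g-I)^T(g-I).$$

Hence $u_j:=\|(g-I)e_j\|^2=\sum_iK_{ij}^2$, with entries taken in the eigenbasis. With $w_j=\min_{i\ne j}(\lambda_i+\lambda_j)$ we obtain

$$\langle p,X-gX\rangle=\frac12\sum_j\lambda_ju_j=\frac14\sum_{i\ne j}(\lambda_i+\lambda_j)K_{ij}^2\ge\frac14\sum_jw_ju_j.\tag{2}$$

Since $gX-X=\sum_j(g-I)e_jx_j$, we also have $\langle v,gX-X\rangle\le\sum_j\sqrt{u_j}\,\|vx_j^T\|$. Subtracting (2) and maximizing over each $u_j\ge0$ gives

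$$R_X(v)\le\sum_j\frac{\|vx_j^T\|^2}{w_j}\le W_X(v)\le\tau_X\|v\|^2\qquad\text{for all }v\in V.\tag{3}$$

Suppose that $\tau_X<\infty$. Then (2) and the Cauchy–Schwarz inequality give

$$\|gX-X\|^2\le4\tau_X\langle p,X-gX\rangle.$$

Thus $\langle p,\cdot\rangle$ has a unique and nondegenerate maximum on the compact manifold $SO(m)X$. By the implicit function theorem, the maximizer of $\langle p+v,\cdot\rangle$ depends smoothly on small $v$. Expanding along $e^\Omega X$ shows that

$$R_X\text{ is smooth near }0,\qquad R_X(v)=\tfrac12Q_X(v)+o(\|v\|^2).\tag{4}$$

*Step 2: minimality gives integrability.* For $q\in S_m^k$ we have $|c(q,X)-c_0|\le\|q-p\|$. Taylor's formula for $\varphi$ and the inequality $F(q)\ge F(p)$ therefore yield

$$\langle q-p,\mathbb E(aX)\rangle+\mathbb E\big(aR_X(q-p)\big)\le C\|q-p\|^2.$$

As $R_X\ge0$, the choice $q=q(\pm tv)$ with $t\to0$ shows that

$$\mathbb E(aX)=\mathbb E(ac_0)\,p.\tag{5}$$

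Since $\langle q-p,p\rangle=-\frac12\|q-p\|^2$, it follows that $\mathbb E(aR_X(q-p))\le C\|q-p\|^2$, with a larger absolute constant.

For every $X$, testing the maximum defining $R_X$ with $g=e^{t\Omega}$ gives

$$\liminf_{t\to0}t^{-2}R_X(q(tv)-p)\ge\tfrac12Q_X(v).$$

By Fatou's lemma, $\mathbb E(aQ_X(v))\le C\|v\|^2$ for $v\perp p$. This extends to all $v$, because adding a multiple of $p$ does not change $Q_X(v)$.

Now take $\xi\in\mathcal H$ and let $u$ run through the standard basis of $\mathbb R^m$. Then

$$\sum_uQ_X(u\xi)=\sum_{i\ne j}\frac{\langle\xi,x_j\rangle^2}{\lambda_i+\lambda_j}.$$

Summing over the rows $\xi$ of $v$ proves (i). Letting $\xi$ run through an orthonormal basis of $\mathcal H$ shows that, a.s. on $\{a>0\}$, $\lambda_i+\lambda_j=0$ implies $x_j=0$. So $\tau_X<\infty$ there, and Step 1 gives (ii).

*Step 3: the expansion.* For $v\perp p$, uniformly in $X$,

$$c(q(v),X)-c_0=\langle v,X\rangle+R_X(v)-\tfrac12c_0\|v\|^2+O(\|v\|^3).$$

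The square of this quantity is $\langle v,X\rangle^2+O(\|v\|R_X(v)+\|v\|^3)$. By (4) and bounded convergence, $\mathbb E(R_X(v);a>0)=o(\|v\|)$.

On $\{a=0\}$ the function $g\mapsto\langle p,gX\rangle$ is nonpositive with Haar average zero. It therefore vanishes, and $c(p+v,X)=c(v,X)$. Together with (5), this gives

$$F(q(v))-F(p)=\tfrac12\mathbb E\big(ac_0\|v\|^2+\varphi''(c_0)\langle v,X\rangle^2;\,a>0\big)-\mathbb E\big(aR_X(v)\big)-\tfrac12J(v)+o(\|v\|^2).\tag{6}$$

Let $\rho_t(v)=t^{-2}\mathbb E(aR_X(tv))$. By (3) and (i), the integrand is dominated by the integrable function $aW_X(v)$. So (4) gives $\rho_t(v)\to\frac12\mathbb E(aQ_X(v))$. The functions $\rho_t$ are convex and lie between $0$ and $Cm\|v\|^2$. Hence they are equi-Lipschitz on bounded sets, and the convergence is uniform on compact sets. This proves (iii). The same expansion, before taking expectations, identifies the integrand of $H$ as the Hessian of $f(q(\cdot),X)$ at $0$. $\square$

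**Remark 3.2.** By (ii), the isotropy group $I_p$ fixes $X$ a.s. on $\{a>0\}$. Thus the theorem contains manifold stability of intrinsic and Ziezold means.

## 4 The Central Limit Theorem and the Two-Sample Test

Let $\mathcal T=\{v\perp p: vp^T\text{ is symmetric}\}$ be the horizontal space at $p$, and regard $H$ as a symmetric operator on $\mathcal T$. The score $s=a(X-c_0p)$ lies in $\mathcal T$ and has mean zero by (5). Let $\Lambda$ be its covariance operator, and let $Z_n=n^{-1/2}\sum_is_i$ be the normalized sum of the scores of the sample.

Let $p_n$ represent a sample mean in optimal position to $p$. Sample means exist also for $k=\infty$, because it suffices to minimize over pre-shapes with rows in the span of the rows of the data.

**Theorem 4.1.** *Let $2\le m<k\le\infty$. Let $[p]$ be an intrinsic or Ziezold mean of an arbitrary random shape on $\Sigma_m^k$, or a full Procrustes mean with $\mathbb P\{d([X],[p])=\pi/2\}=0$. The mean may be singular.*

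*(i) If $[p]$ is nondegenerate, then $H$ is invertible on $\mathcal T$ and, in the norm of $V$,*

$$\sqrt n\,(p_n-p)=H^{-1}Z_n+o_P(1)\ \overset d\to\ \mathcal N(0,H^{-1}\Lambda H^{-1}).$$

*(ii) If $k<\infty$, $\Lambda$ is nonsingular on $\mathcal T$, and $[p]$ is unique but violates (1), then $\sqrt n\|p_n-p\|\to\infty$ in probability.*

For $k=\infty$ bounded sets are not compact, so (i) does not follow from Theorem 3.1 by standard M-estimation. We use the vector contraction inequality of Maurer (2016). Suppose that functions $\psi_i$ and $\ell^2$-valued maps $\chi_i$ on a countable set satisfy $|\psi_i(u)-\psi_i(u')|\le\|\chi_i(u)-\chi_i(u')\|$. Then, with independent random signs,

$$\mathbb E\sup_u\sum_i\epsilon_i\psi_i(u)\le\sqrt2\,\mathbb E\sup_u\sum_{i,l}\epsilon_{il}\chi_i(u)_l.$$

**Proof.** Here $a>0$ a.s. and $J=0$. Steps 1 to 3 prove (i). The orbit of $p$ is a compact manifold and has a tubular neighborhood. So $q(v)$ is in optimal position to $p$ for all $v\in\mathcal T$ of small norm. By (1),

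$$\Gamma_t(v)\ge\tfrac\kappa2\|v\|^2\qquad\text{for }v\in\mathcal T\text{ with }t\|v\|\text{ small}.\tag{7}$$

In particular $H$ is invertible.

*Step 1: the empirical process.* On the convex set $U_r=\{u:\|u\|\le r,\ \|p+u\|\le1\}$ put

$$\psi(u,X)=\varphi(c(p+u,X))-\varphi(c_0)+a\langle u,X\rangle.$$

This depends on $u$ only through the $m\times m$ matrix $uX^T$. Let $L_r(X)$ be its Lipschitz constant as a function of that matrix. Then $L_r\le\pi\sqrt m$. By (4), $\psi(\cdot,X)$ is a.s. smooth near $0$ with vanishing differential at $0$. Since $u\mapsto uX^T$ has finite rank, $L_r\to0$ a.s. as $r\to0$.

Write $\mathbb G_n=\sqrt n(P_n-P)$ for the empirical process, and let $\mathcal E_i$ be independent $m\times m$ matrices of random signs. Note that $\psi(0,X)=0$. Symmetrization and Maurer's inequality, applied to $\pm\psi$ on a countable dense subset of $U_r$, give

$$\mathbb E\sup_{u\in U_r}|\mathbb G_n\psi(u,\cdot)|\le\frac{Cr}{\sqrt n}\,\mathbb E\Big\|\sum_iL_r(X_i)\mathcal E_iX_i\Big\|\le Cr\sqrt{m\,\mathbb EL_r^2}.\tag{8}$$

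The right-hand side is $o(r)$, uniformly in $n$. The linear term $a\langle u,X\rangle$ contributes $O(r)$ to the same supremum. Hence (1), the inequality $F_n(p_n)\le F_n(p)$ and Markov's inequality give

$$\mathbb P\{2^j\le\sqrt n\|p_n-p\|<2^{j+1}\}\le C\sqrt m\,2^{-j}/\kappa.$$

Thus, with probability tending to one, $p_n=q(h_n/\sqrt n)$ with $h_n\in\mathcal T$ and $\|h_n\|=O_P(1)$. Moreover (8) shows that, uniformly on bounded subsets of $\mathcal T$,

$$M_n(h):=n\big(F_n(q(h/\sqrt n))-F_n(p)\big)=\Gamma_{1/\sqrt n}(h)-\langle Z_n,h\rangle+o_P(1).\tag{9}$$

*Step 2: a substitute for compactness.* We prove a splitting in the spirit of Brezis and Lieb (1983). As $t\to0$,

$$\Gamma_t(y+h)-\Gamma_t(y)-H(y,h)-\tfrac12H(h,h)\to0,\tag{10}$$

uniformly for $y$ in bounded sets and $h$ in compact sets. By (6), it suffices to prove this for $\rho_t$ and the form $\mathbb E(aQ_X)$. By the equi-Lipschitz property, we may fix $h$.

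Split the expectation according to whether $\tau_X\le N$. On $\{\tau_X\le N\}$, (3), (4) and bounded convergence give convergence to the quadratic form uniformly on bounded sets. This proves (10) for that part.

Let $b_t$ be the other part of $\rho_t$, and put $\eta=\mathbb E(aW_X(h);\tau_X>N)$. Then $\eta\to0$ as $N\to\infty$. The functions $b_t$ are nonnegative and convex. They are Lipschitz on bounded sets, uniformly in $t$ and $N$, and $b_t(\sigma h)\le\sigma^2\eta$ for all real $\sigma$. For $0<\theta\le\frac12$ and bounded $y$, convexity gives

$$b_t(y+h)\le(1-\theta)\,b_t\Big(\frac y{1-\theta}\Big)+\theta\, b_t\Big(\frac h\theta\Big)\le b_t(y)+C'\theta+\frac\eta\theta.$$

Apply this also to the pair $(y+h,-h)$ and optimize over $\theta$. For large $N$ we get $|b_t(y+h)-b_t(y)|\le C''\sqrt\eta$. Letting $t\to0$ gives the same bound for the corresponding part of the quadratic form. Now $N\to\infty$ proves (10).

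*Step 3: linearization.* By the central limit theorem in Hilbert space, $\hat h_n=H^{-1}Z_n$ converges in distribution and is therefore tight. Put $y_n=h_n-\hat h_n$. By (9), (10) and (7),

$$0\ge M_n(h_n)-M_n(\hat h_n)=\Gamma_{1/\sqrt n}(y_n)+o_P(1)\ge\tfrac\kappa2\|y_n\|^2+o_P(1).$$

So $y_n\to0$ in probability, which proves (i).

*Step 4: proof of (ii).* If $H$ were positive definite on $\mathcal T$, then Theorem 3.1, uniqueness and compactness would give (1). So $Hh_0=0$ for some $0\ne h_0\in\mathcal T$. The expansion (9) did not use (1). Suppose that $p_n=q(h_n/\sqrt n)$ with $\|h_n\|\le B$. Then for every fixed $\sigma>0$,

$$-B\|Z_n\|+o_P(1)\le M_n(h_n)\le\min_\pm M_n(\pm\sigma h_0)=-\sigma|\langle Z_n,h_0\rangle|+o_P(1).$$

Since $\langle Z_n,h_0\rangle$ has a nondegenerate normal limit and $\sigma$ is arbitrary, the probability of this event tends to zero for every $B$. $\square$

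For two independent samples of sizes $n$ and $l$, let $p_n,q_l$ represent the sample means, with $q_l$ in optimal position to $p_n$. Resample each group with replacement. Let $p_n^*$ and $q_l^*$ represent the bootstrap means, in optimal position to $p_n$ and $q_l$, respectively. Reject equality of the means if $\|p_n-q_l\|$ exceeds the conditional $(1-\alpha)$-quantile of

$$\|(p_n^*-p_n)-(q_l^*-q_l)\|.$$

**Corollary 4.2.** *Suppose that both populations satisfy the hypotheses of Theorem 4.1(i), that they are not both point masses, and that $n/l$ has a finite positive limit. The rejection probability tends to $\alpha\in(0,1)$ if the two means agree, and to $1$ otherwise.*

**Proof.** Conditionally on the data, (8) holds for $\sqrt n(P_n^*-P_n)$ with $P_nL_r^2$ in place of $\mathbb EL_r^2$. By Jensen's inequality it also holds unconditionally. So the preceding proof applies to the process $\sqrt n(P_n^*-P)$. A bootstrap mean in optimal position to $p$ therefore equals

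$$p+n^{-1/2}H^{-1}(Z_n+Z_n^*)+o_P(n^{-1/2}),\qquad Z_n^*=\sqrt n(P_n^*-P_n)s.$$

Conditionally on the data, $Z_n^*$ converges in distribution to $\mathcal N(0,\Lambda)$ (Giné and Zinn (1990)). If the population means differ, the critical value tends to zero while the statistic has a positive limit.

Suppose that the means agree. By Remark 3.2, $I_p$ fixes all scores, and it commutes with both Hessians. So it fixes the first-order terms of all four estimators. We check that realigning the estimators leaves these terms unchanged.

Let $x_t=p+th+o(t)$ and $y_t=p+th'+o(t)$, where $h,h'\in\mathcal T$ are fixed by $I_p$. Let $g_ty_t$ be in optimal position to $x_t$. Then $g_tp-p=O(t)$. Along subsequences, $g_t$ tends to an element of $I_p$, and $(g_tp-p)/t$ tends to a vector $w$ tangent to the orbit of $p$. Optimality gives

$$\|w\|^2+\|h'-h\|^2\le\|h'-h\|^2,$$

so $w=0$ and $g_ty_t=y_t+o(t)$. By tightness, realignment changes our estimators by $o_P(n^{-1/2})$.

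After multiplication by $\sqrt n$, the statistic and its bootstrap version thus have the same limit, the norm of a nonzero centered Gaussian vector. Its distribution function is continuous, which gives level $\alpha$. $\square$

## 5 Non-Gaussian Limits for Full Procrustes Means

We first record what happens when $\Gamma_t$ has a limit that is not quadratic. A related representation of limit laws, for $F\in C^{1,\alpha}$, is given by Nakabayashi (2026). In any coordinates $v\in\mathbb R^D$ centered at the mean, we write $\Gamma_t(h)=t^{-2}(F(th)-F(0))$.

**Lemma 5.1.** *Let $f(v,X)$ be Lipschitz near $v=0$, uniformly in $X$. Let it be a.s. differentiable at $0$, with a gradient of nonsingular covariance $\Lambda$. Suppose that $F(v)-F(0)\ge\kappa\|v\|^2$ near $0$, and that the sample minimizers $v_n$ are consistent. If $\Gamma_{1/\sqrt n}\to\Gamma$ locally uniformly along a subsequence, then along that subsequence*

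$$\sqrt n\,v_n\overset d\to\nabla\Gamma^*(Z),\qquad Z\sim\mathcal N(0,\Lambda),\quad\Gamma^*(z)=\max_h\big(\langle z,h\rangle-\Gamma(h)\big).$$

*Given $\Lambda$, this law determines $\Gamma^*$. It is Gaussian if and only if $\Gamma$ is a quadratic form.*

**Proof.** By van der Vaart (1998, Theorem 5.52, the proof of Corollary 5.53, and Lemma 19.31), $\sqrt nv_n$ is tight and (9) holds. The convex function $\Gamma^*$ is finite, hence differentiable almost everywhere. Every maximizer in its definition is a subgradient. So $\langle Z,h\rangle-\Gamma(h)$ a.s. has the unique maximizer $\nabla\Gamma^*(Z)$, and the argmax theorem gives the limit.

A gradient of a convex function pushing an absolutely continuous law to a given law is unique almost everywhere (McCann (1995)). Since $\Gamma^*(0)=0$, the limit law determines $\Gamma^*$.

Every Gaussian law is the image of $\mathcal N(0,\Lambda)$ under a map $z\mapsto Lz+b$ with $L$ symmetric positive semidefinite. So a Gaussian limit forces $\Gamma^*(z)=\frac12\langle z,Lz\rangle+\langle b,z\rangle$. Here $b=0$ because $\Gamma^*\ge0$, and $L$ is invertible because $\Gamma$ is finite. The maximizer at $z$ is then $Lz$, so $\Gamma(Lz)=\frac12\langle z,Lz\rangle$ for all $z$. The converse is immediate. $\square$

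In our applications, consistency follows from the strong law of Ziezold (1977). Huckemann (2011a) showed that maximally remote shapes are the only obstruction to manifold stability of full Procrustes sample means. They also decide asymptotic normality.

**Theorem 5.2.** *Let $3\le m<k<\infty$, and let $[p]$ be a nondegenerate full Procrustes mean with $\Lambda$ nonsingular on $\mathcal T$. Then $\sqrt n(p_n-p)$ converges in distribution. The limit is Gaussian if and only if*

$$\mathbb P\{d([X],[p])=\pi/2\ \text{ and }\ \operatorname{rank}X\ge2\}=0.$$

**Proof.** On $\{a=0\}$ we have $f(q(v),X)-f(p,X)=O(\|v\|^2)$, so the loss is a.s. differentiable at $v=0$. By Theorem 3.1 and Lemma 5.1 the limit exists, and it is Gaussian exactly when $J$ is a quadratic form on $\mathcal T$.

If $X=u\xi$ has rank one, with $\|u\|=1$, then $c(v,X)^2=\|v\xi^T\|^2$ is quadratic. This proves sufficiency.

Conversely, let $J$ be quadratic. On $\{a=0\}$ we have $\langle p,gX\rangle=0$ for all $g$. For $m\ge3$ the group $SO(m)$ spans all matrices, so the rows of $X$ are orthogonal to those of $p$.

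Take orthonormal $u,u'\in\mathbb R^m$, and take $\xi,\xi'$ orthogonal to the rows of $p$. Then $v=u\xi$ and $v'=u'\xi'$ lie in $\mathcal T$. The matrices $v\pm v'$ differ by a rotation, so the parallelogram law gives $J(v+v')=J(v)+J(v')$.

The matrix $(v+v')X^T$ has rank at most $2<m$. Hence $c(v+v',X)$ is the sum of its two largest singular values $\sigma_1,\sigma_2$. On the other hand, $\sigma_1^2+\sigma_2^2=c(v,X)^2+c(v',X)^2$. It follows that $\mathbb E(\sigma_1\sigma_2;a=0)=0$. So $X\xi^T$ and $X\xi'^T$ are a.s. linearly dependent on $\{a=0\}$. Letting $\xi,\xi'$ run through a basis shows that $X$ has rank one there. $\square$

**Example 5.3.** Let $\mu$ lie on a manifold part of dimension $D$. Let $P_0$ be uniform on the $2D$ points $\exp_\mu(\pm re_i)$, where the $e_i$ are orthonormal and $r$ is small. Its Fréchet function has a critical point at $\mu$, has positive definite Hessian within distance $3r$, and exceeds $F(\mu)$ beyond distance $2r$. So $\mu$ is a nondegenerate mean, for the intrinsic and for the full Procrustes loss, and $\Lambda$ is nonsingular.

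For $m\ge3$ and $m+2\le k<\infty$, choose $\mu=[p]$ with $p$ of rank $m-1$, and a pre-shape $x$ of rank two with $px^T=0$. Since $c(q,x)\le d([q],[p])$, the full Procrustes mean of $(1-\varepsilon)P_0+\varepsilon\delta_{[x]}$ is still $\mu$ and is nondegenerate for small $\varepsilon>0$. It lies on the manifold part, yet its limit law is not Gaussian.

## 6 Second-Order Stability on General Shape Spaces

**Theorem 6.1.** *Let $M$ be compact, connected and without boundary, and let $D=\dim\Sigma^*\ge1$. For intrinsic means on $\Sigma=M/G$ the following are equivalent.*

*(a) Every geodesic segment in $\Sigma^*$ without points conjugate to its initial point is a shortest path.*

*(b) Intrinsic means are second-order stable.*

*(c) For every distribution with a nondegenerate mean $\mu\in\Sigma^*$, the quantities $H=\mathbb E\operatorname{Hess}_\mu f(\cdot,X)$ and $\Lambda=\operatorname{Cov}(\operatorname{grad}_\mu f(\cdot,X))$ exist, $H$ is invertible, and*
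$$\sqrt n\exp_\mu^{-1}\mu_n\overset d\to\mathcal N(0,H^{-1}\Lambda H^{-1}).$$

*(d) For every distribution with a nondegenerate mean $\mu\in\Sigma^*$, the sequence $\sqrt n\exp_\mu^{-1}\mu_n$ converges in distribution.*

**Proof.** We use three standard facts.

First, a shortest path with an endpoint in $\Sigma^*$ is a geodesic of $\Sigma^*$, except possibly at its other endpoint. This is Kleiner's lemma, see Alexandrino and Bettiol (2015).

Second, if a shortest path in $\Sigma^*$ extends as a shortest path beyond one end, then it is the only shortest path between its ends and contains no conjugate pair. The squared distance is then smooth near this pair of ends.

Third, let $\xi$ be the initial velocity of a shortest path $[0,1]\to\Sigma$ from $z\in\Sigma^*$ to $x\in\Sigma$. The second variation formula on the compact manifold $M$, applied to a horizontal lift, gives

$$f(\exp_zv,x)\le f(z,x)-\langle\xi,v\rangle+C\|v\|^2\tag{11}$$

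for small $v$, with $C$ independent of $z$ and $x$.

*(a) implies (b).* Let $\mu\in\Sigma^*$ be a mean. Choose $\delta_0,\omega>0$ with $\omega\delta_0\le1$ such that the closed ball of radius $2\delta_0$ about $\mu$ lies in $\Sigma^*$, has sectional curvatures at most $\omega^2$, and has diameters that are shortest paths. For $x\in\Sigma$ put $\ell=d(x,\mu)$ and

$$\delta(x)=\max\{d(\mu,z):\ d(\mu,z)\le\delta_0,\ d(x,z)=\ell+d(\mu,z)\}.$$

This measures how far a shortest path from $x$ continues beyond $\mu$. The function $\delta$ is upper semicontinuous and equals $\delta_0$ when $\ell\le\delta_0$. We claim that

$$\mathbb E\big(1/\delta(X)\big)<\infty.\tag{12}$$

With an orthonormal basis $e_i$ at $\mu$, let

$$S_t(x)=t^{-2}\sum_{i=1}^D\big(2f(\mu,x)-f(\exp_\mu(te_i),x)-f(\exp_\mu(-te_i),x)\big).$$

Then $S_t\ge-2CD$ by (11), and $\mathbb ES_t(X)\le0$ by minimality.

Suppose that $\delta(x)<\delta'\le\delta_0$, so that $\ell>\delta_0$. Take a unit speed shortest path $\gamma:[0,\ell]\to\Sigma$ from $x$ to $\mu$, and extend it geodesically to time $\ell+\delta'$. The extension is not shortest. Hence for some $0<s<\ell/2$ it is not shortest on $[s,\ell+\delta']$ either.

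Put $y=\gamma(s)\in\Sigma^*$. By (a) and the second fact, the first point conjugate to $y$ occurs at a time $\ell+\delta''$ with $0<\delta''\le\delta'$, and $d_y=d(\cdot,y)$ is smooth near $\mu$. Let $Y\ne0$ be a Jacobi field vanishing at times $s$ and $\ell+\delta''$. On $[\ell,\ell+\delta'')$ it satisfies $\|Y\|''+\omega^2\|Y\|\ge0$. Sturm comparison with $\sin(\omega(\ell+\delta''-t))$ gives, at time $\ell$,

$$\frac{\operatorname{Hess}d_y(Y,Y)}{\|Y\|^2}=\frac{\|Y\|'}{\|Y\|}\le-\omega\cot(\omega\delta'')\le-\frac1{2\delta'}.$$

By (11), all eigenvalues of $\operatorname{Hess}d_y$ at $\mu$ are at most $4C/\ell$. The function $\frac12(s+d_y)^2$ dominates $f(\cdot,x)$, with equality at $\mu$. Its Laplacian at $\mu$ is

$$1+\ell\,\Delta d_y\le1+4CD-\frac{\delta_0}{2\delta'}.$$

Letting $\delta'\downarrow\delta(x)$, we conclude that

$$\liminf_{t\to0}S_t(x)\ge\frac{\delta_0}{2\delta(x)}-1-4CD.$$

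This also holds when $\delta(x)=\delta_0$. Fatou's lemma proves (12).

Now let $\delta=\delta(x)>0$, which by (12) holds for almost every $x$. A lift of $\mu$ then lies outside the cut locus of the orbit $x$, a compact submanifold of $M$. So $f(\cdot,x)$ is smooth near $\mu$.

Let $z=\exp_\mu(\delta e)$, with $\|e\|=1$, attain the maximum defining $\delta(x)$. The shortest path from $\mu$ to $x$ has initial velocity $\xi=-\ell e$. Applying (11) with target $z$, and using the concavity of the square root, gives

$$d(\exp_\mu v,z)\le\delta-\langle e,v\rangle+C\|v\|^2/\delta.$$

By the triangle inequality, $d(\exp_\mu v,x)\ge\ell+\langle e,v\rangle-C\|v\|^2/\delta$. Since $d^2/2\ge\ell^2/2+\ell(d-\ell)$, we obtain

$$-\frac{C\operatorname{diam}\Sigma}{\delta(x)}\|v\|^2\le f(\exp_\mu v,x)-f(\mu,x)+\langle\xi,v\rangle\le C\|v\|^2$$

on a ball independent of $x$. By (12), dominated convergence gives the expansion of $F$ with $H=\mathbb E\operatorname{Hess}_\mu f(\cdot,X)$. The linear term vanishes by minimality.

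*(b) implies (c).* By (1), $H$ is positive definite. The loss is Lipschitz and sample means are consistent, so Theorem 5.23 of van der Vaart (1998) applies. Pal (2026) uses the same reduction.

*(c) implies (d)* trivially.

*(d) implies (a).* Suppose that a unit speed geodesic $\gamma$ violates (a). Let $\ell$ be the last time up to which it is shortest, and put $x=\gamma(0)$ and $\mu=\gamma(\ell)$.

These points are not conjugate. So $(z,\xi)\mapsto(z,\exp_z\xi)$ maps a neighborhood $U$ of $-\ell\gamma'(\ell)$ in $T\Sigma^*$ diffeomorphically onto a neighborhood of $(\mu,x)$. Write $\xi(z,y)$ for the inverse and put $b(z,y)=\frac12\|\xi(z,y)\|^2$. Then $b$ is smooth, $b\ge f$, and $\operatorname{grad}_zb=-\xi(z,y)$. For $(z,y)$ close enough to $(\mu,x)$, every vector at $z$ outside $U$ has distance at least some fixed $\eta>0$ from $\xi(z,y)$.

For small $s>0$ and $y=\gamma(s)$, let

$$t(s)=\inf\{d(z,\mu):b(z,y)>f(z,y)\}.$$

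By the second fact, $t(s)>0$. For all small $\epsilon>0$ we have $b(\gamma(\ell+\epsilon),x)>f(\gamma(\ell+\epsilon),x)$, so $t(s)\to0$ as $s\to0$.

Write $t=t(s)$, and pick $z$ within distance $2t$ of $\mu$ with $b(z,y)>f(z,y)$. A shortest path from $z$ to $y$ has initial velocity $\xi\notin U$. Let $e$ be the unit vector along $\xi-\xi(z,y)$. By (11) and the smoothness of $b$, for small $s$,

$$(b-f)(\exp_z(te),y)\ge\eta t-C't^2\ge\eta t/2.\tag{13}$$

The point $\exp_z(te)$ is within distance $3t$ of $\mu$.

Choose small $s_j\to0$ such that $t_j=t(s_j)$ satisfies $t_{j+1}\le t_j/(j+1)$. Put $y_j=\gamma(s_j)$ and

$$\Psi(v)=\sum_jt_j\,(b-f)(\exp_\mu v,y_j)\ge0.$$

On a ball $\|v\|\le R$, only terms with $t_j\le R$ contribute. So $\Psi(0)=0$, and

$$\Psi\text{ has Lipschitz constant at most }C'\sum_{t_j\le R}t_j\le2C'R\text{ on this ball.}\tag{14}$$

Give mass $\varepsilon t_j$ to $y_j$. Put the remaining mass on the support of the law $P_0$ of Example 5.3, with weights $1/(2D)+O(\varepsilon)$ chosen to make the expected gradient at $\mu$ vanish. Near $0$ we then have

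$$F(\exp_\mu v)=\tilde F(v)-\varepsilon\Psi(v),$$

where $\tilde F$ is smooth with a critical point at $0$. As $\varepsilon\to0$, both $F$ and $\tilde F$ tend to the Fréchet function of $P_0$, the first uniformly on $\Sigma$ and the second in $C^2$ near $0$. By (14), $\Psi(v)\le2C'\|v\|^2$. Hence for a small fixed $\varepsilon$ the mean is $\mu$, it is nondegenerate, and $\Lambda$ is nonsingular. The loss is a.s. differentiable at $\mu$.

By (14), the functions $\Gamma_t$ are equi-Lipschitz on bounded sets. Along $n\sim(t_jt_{j+1})^{-1}$, (14) gives $n\Psi(h/\sqrt n)\to0$. So $\Gamma_{1/\sqrt n}$ tends to the quadratic form $\Gamma^{(1)}=\frac12\operatorname{Hess}_0\tilde F$.

Along a subsequence of $n\sim t_j^{-2}$ it tends to some $\Gamma^{(2)}$. By (13), $\Gamma^{(2)}(h)\le\Gamma^{(1)}(h)-\varepsilon\eta/2$ for some $h$ with $\|h\|\le3$. The two conjugate functions therefore differ at $\nabla\Gamma^{(1)}(h)$. By Lemma 5.1 the two subsequences have different limit laws, contradicting (d). $\square$

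**Example 6.2.** On a simply connected compact symmetric space, cut points are first conjugate points (Crittenden (1962)). So (c) holds on spheres of dimension at least two, on complex Grassmannians and on $SU(m)$.

**Example 6.3.** For $m\ge2$ and $m+2\le k<\infty$, the reflection shape space $S_m^k/O(m)$ violates (a). Let $p=(I_m,0)/\sqrt m$, and obtain $x$ by moving the nonzero entry of the last row to column $m+1$. Then $px^T=\operatorname{diag}(1,\ldots,1,0)/m$. Both $x$ and its reflection in the last coordinate are in optimal position to $p$ under $O(m)$. So there are two shortest paths between these reflection shapes, and the great circle from $x$ stops being shortest at $p$.

Slightly beyond $p$, its points $q=\alpha p-\beta x$ satisfy

$$qx^T=\operatorname{diag}(\alpha-\beta,\ldots,\alpha-\beta,-\beta)/m.$$

By the identity in (2), they are still in optimal position to $x$ under $SO(m)$. The arc is thus shortest in $\Sigma_m^k$ and has no interior conjugate points. It consists of matrices of full rank, where the two quotients are locally isometric. Hence reflection shape space carries a nondegenerate intrinsic mean on its manifold part for which $\sqrt n\exp_\mu^{-1}\mu_n$ has no limit law.

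## 7 Discussion

Manifold stability was introduced to justify a two-sample test for mean shapes. For intrinsic and Ziezold means on Kendall's spaces, Theorem 4.1 and Corollary 4.2 give this justification under nondegeneracy, with no condition on densities, supports, strata or the number of landmarks. By Theorem 4.1(ii), nondegeneracy is also necessary for the rate $\sqrt n$ when $k$ is finite, the mean is unique and the score has nonsingular covariance. Theorem 6.1 identifies the geometric property behind this, and Example 6.3 shows that it can be lost just by also filtering out reflections.

Our limit theorems concern a fixed distribution, and we do not claim uniform validity near smeary or non-unique means. Theorem 6.1 is restricted to compact $M$ and to intrinsic means on the manifold part. For curves, we have filtered out rotations but not the initial point or the parametrization. Those actions are not smooth on $L^2$, and our argument does not cover them.
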